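# Summing the Higher-Order Terms in Gaussian Perturbations of Singular Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times d$ matrix perturbed by Gaussian noise of variance $T$. Diffusion arguments bound the motion of its right-singular subspaces by a multiple of the first-order term in $T$. We ask what the higher-order terms add up to.

For complex noise we show that the series terminates: the mean squared error, and the mean of every minor of the error matrix, are polynomials in $T$ up to exponentially small remainders. For the top-$k$ projector we find the polynomial. It has degree at most $d$ and is affine in $m$. For real noise the series does not terminate, but under a single gap condition the same polynomial is accurate with a dimension-free relative error.

With no gap condition, we bound the mean of every elementary symmetric function of the squared sines of the principal angles by a coefficient of a matching polynomial. This bound is sharp for square complex matrices, and it gives Poisson tail bounds for all real and complex matrices.

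## 1 Introduction

Given a matrix $A$ with $m$ rows and $d\le m$ columns, let $\sigma_1\ge\dots\ge\sigma_d$ be its singular values and $V=[v_1,\dots,v_d]$ its right-singular vectors. For weights $\gamma_1\ge\dots\ge\gamma_d\ge0$ and $\Gamma=\operatorname{diag}(\gamma_i)$, the matrix $V\Gamma^2V^*$ records the leading singular subspaces of $A$. The main examples are the projector $P_k$ onto the top $k$ singular vectors and the rank-$k$ covariance approximation $V\Sigma_k^2V^*$, where $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k,0,\dots,0)$. In denoising and in differential privacy these matrices are computed from $\hat A=A+\sqrt T\,G$, where $G$ is standard Gaussian. We put hats on quantities computed from $\hat A$.

Lai and Mangoubi [LM] follow the singular vectors along a matrix Brownian motion from $A$ to $\hat A$. For real matrices with $\gamma_i=0$ for $i>k$, and with the top $k$ gaps at least of order $\sqrt{mT}$ times a logarithm, they obtain

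$$
\mathbb E\|\hat V\Gamma^2\hat V^*-V\Gamma^2V^*\|_F^2\le CT\sum_{i\le k}\sum_{j>i}\frac{(\gamma_i^2-\gamma_j^2)^2}{(\sigma_i-\sigma_j)^2}.\tag{1}
$$

The right side has the size of the first-order term. They attribute their gain over deterministic bounds to the absence of higher-order Taylor terms from a stochastic differential.

Those terms return once the differential is integrated, because its coefficients move with the singular values. Term-by-term estimates make the term of order $n$ as large as $(mT/\mathrm{gap}^2)^n$. This suggests the question:

> *Do the higher-order terms really cancel in expectation, and what do the surviving ones add up to?*

### 1.1 Related work

The deterministic bounds of Davis and Kahan [DK] and Wedin [We] have been improved for random noise in many works, including [CZ, OVW, Wa, TVV]. Mangoubi and Vishnoi [MV] use Dyson Brownian motion to treat complex Hermitian noise, assuming one gap of order $\sqrt{dT}$. Their bounds carry logarithmic-type losses, and their tails come from Chebyshev's inequality.

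The work closest to our question is that of Xia [X], which follows the study of the bias of $\hat P_k$ in [KX]. Take $A$ real of rank exactly $k$, with $T=1$ and $\sigma_k\ge C\sqrt m$. Xia computes the leading part of every order of the expansion, and so determines $\mathbb E\|\hat P_k-P_k\|_F^2$ up to an error

$$
O\big(k^2m/\sigma_k^4+k^2m^{5/2}/\sigma_k^6\big).\tag{2}
$$

He also observes that these leading corrections vanish when $m=d$. The high-dimensional limit for signals of fixed rank is due to Benaych-Georges and Nadakuditi [BN]. Li, Cohen and Puzis [LCP] recently gave all-order recursions for null spaces, for a fixed realization of the noise.

### 1.2 Our contributions

We answer the question in three parts.

1. For complex noise, all but finitely many orders cancel exactly. For real noise and a generic matrix, none do (Theorem 2.1).
2. For $\mathbb E\hat P_k$ we sum the complex series in closed form, for any rank and any spectrum with one gap. The sum is also accurate for real noise (Theorem 2.3). In Xia's setting it reduces the error (2) to $O(kd/\sigma_k^4)$.
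3. With no gap assumption, first-order quantities still control all the principal angles jointly (Theorem 2.4). This gives an exponential-moment version of (1) for every matrix (Corollary 2.5).

We build on several earlier ideas. The diffusion viewpoint comes from [LM, MV]. Bourgade and Yau [BY] showed that eigenvector moments, conditioned on the eigenvalue path, evolve as a particle system. Benigni [Be] showed that determinants evolve as an exclusion process. The pole-counting argument behind Theorem 2.1 is adapted from work on Huygens' principle for Calogero–Moser operators [CFV, CGV]. The link between random determinants and matchings is due to Godsil and Gutman [GG].

## 2 Main results

We work over $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), with $2\le d\le m$ and $1\le k<d$. The entries of $G$ are independent standard Gaussians over the same field, with $\mathbb E|G_{ij}|^2=1$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants. Write $[r]=\{1,\dots,r\}$ and

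$$
\nu=m-d,\qquad \lambda_i=\sigma_i^2,\qquad u_{ij}=\lambda_i-\lambda_j,\qquad q_{ij}=\frac{\lambda_i+\lambda_j}{u_{ij}^2}.
$$

Let $\mathsf Q$ be the symmetric matrix with off-diagonal entries $q_{ij}$ and zero row sums.

**Theorem 2.1 (Termination).** *Let $A$ be complex, with distinct positive singular values. For a matrix $X$, let $\Xi(X)$ be either $V\Gamma^2V^*$ or $V\Sigma_k^2V^*$, computed from $X$. Let $F(X)$ be either $\|\Xi(X)-\Xi(A)\|_F^2$ or any minor of $\Xi(X)-\Xi(A)$. Then there is a polynomial $p$ of degree at most $d^2$ such that*

$$
\mathbb EF(\hat A)=p(T)+O(e^{-c/T})\qquad (T\to0),
$$

*with constants depending on $A$ and $F$.*

*For real noise and almost every real $A$, every positive power of $T$ has a nonzero coefficient in the asymptotic expansion of $\mathbb E\|\hat P_k-P_k\|_F^2$.*

For the projector we can give the polynomial and a uniform remainder. Let $w\in\mathbb R^d$ be the indicator of $[k]$, and define

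$$
D_n(\lambda)=\sum_{i\le k}\ \sum_{\substack{J\subset[d]\setminus\{i\}\\|J|=n}}\ \prod_{j\in J}\frac1{u_{ij}},
$$

$$
\Pi(T,\lambda)=w+T\,\mathsf Qw+(m-d)\sum_{n=1}^{d-1}(-1)^{n-1}(n-1)!\,T^{n+1}\,\nabla D_n(\lambda).\tag{3}
$$

The gradient is taken in $\lambda$. The apparent singularities are removable as long as $\lambda_k>\lambda_{k+1}$ (Lemma B.3). Put

$$
\kappa_{ij}=Tq_{ij}+\frac{\nu T^2}{u_{ij}^2},\qquad \kappa=\kappa_{k,k+1},\qquad S=\sum_{i\le k<j}\kappa_{ij}.
$$

**Assumption 2.2 (One gap).** *We have $d\kappa\le c_0$, where $c_0$ is a small absolute constant.*

Up to constants, this says $\sigma_k^2-\sigma_{k+1}^2\ge C(\sigma_k\sqrt{dT}+T\sqrt{\nu d})$. For a rank-one signal this is the order of the threshold below which $\hat v_1$ becomes asymptotically orthogonal to $v_1$ [BN].

**Theorem 2.3 (The sum of the series).** *Under Assumption 2.2, in trace norm,*

$$
\big\|\mathbb E\hat P_k-V\operatorname{diag}\big(\Pi(T,\lambda)\big)V^*\big\|_1\le
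\begin{cases}Ce^{-c/\kappa}&\text{for complex noise},\\ C\kappa S&\text{for real noise}.\end{cases}
$$

In particular, $\mathbb E\|\hat P_k-P_k\|_F^2$ equals $2\sum_{j>k}\Pi_j$ up to twice this error. The terms of order $T$ and $T^2$ in that expression add up to $2S$. General weights follow by linearity, since $V\Gamma^2V^*$ is a combination of the $P_k$ and the identity.

Our last theorem needs no gap. For subspaces $\mathcal U,\mathcal W$ of dimensions $r,s$, let $e_n(\mathcal U,\mathcal W)$ be the $n$th elementary symmetric polynomial in the squared sines of their $\min(r,s)$ principal angles. Let $\mathcal V_J=\operatorname{span}(v_j:j\in J)$. Fix $0<\varepsilon\le1$ and set

$$
\rho_{ij}=\begin{cases}\dfrac2\beta\,Tq_{ij}&\text{if }m=d,\\[2mm]
(1+\varepsilon)\dfrac2\beta\,Tq_{ij}+\dfrac{C_0\,mT^2}{\varepsilon\,u_{ij}^2}&\text{if }m>d.\end{cases}\tag{4}
$$

Here $C_0$ is an absolute constant, and $\rho_{ij}=\infty$ if $\sigma_i=\sigma_j$.

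**Theorem 2.4 (All principal angles).** *For every $A$, every $T>0$, all $1\le r,s<d$ and all $n\ge1$,*

$$
\mathbb E\,e_n\big(\mathcal V_{[r]},\hat{\mathcal V}_{[s]}\big)\le\sum_M\prod_{ij\in M}\rho_{ij},\tag{5}
$$

*where $M$ runs over the $n$-edge matchings between $\{i:i\le\min(r,s)\}$ and $\{j:j>\max(r,s)\}$.*

Section 4 gives an overview of the proofs. The details are in Appendices A–C, and the statements below are proved in Appendix D.

### 2.1 Application to singular subspace recovery

**Corollary 2.5 (Poisson tails).** *Let $\ell=\gamma_1^2-\gamma_d^2>0$. With the convention $0\cdot\infty=0$, put*

$$
Y=\frac{\|\hat V\Gamma^2\hat V^*-V\Gamma^2V^*\|_F^2}{2\ell^2},\qquad \mu=\frac1{\ell^2}\sum_{i<j}(\gamma_i^2-\gamma_j^2)^2\rho_{ij}.
$$

*For every $A$ and every $t>0$ we have $\mathbb Ee^{tY}\le e^{\mu(e^t-1)}$. For $x>0$, with probability at least $1-e^{-x}$,*

$$
\|\hat V\Gamma^2\hat V^*-V\Gamma^2V^*\|_F\le\ell\big(\sqrt{2\mu}+\sqrt x\big).
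$$

*For the top-$k$ subspace, $\mu=\sum_{i\le k<j}\rho_{ij}$, and the $n$th largest principal angle satisfies $\mathbb P(\sin^2\theta_n\ge y)\le(\mu/y)^n/n!$ for $y>0$.*

If $\sigma_k^2\ge mT$ and $\varepsilon=1$, then $\rho_{ij}\le CT/(\sigma_i-\sigma_j)^2$ for $i\le k$. This one condition therefore replaces all $k$ gap conditions behind (1).

For example, suppose also that consecutive singular values differ by $\sqrt T$, and that $m$ is large. Then [LM] does not apply, and Wedin's theorem gives only the trivial bound $O(k)$ for $\|\hat P_k-P_k\|_F^2$. Corollary 2.5 gives $O(\log(2k)+x)$ with probability at least $1-e^{-x}$.

### 2.2 Application to low-rank signals

If $A$ has rank $k$, $T=1$ and $\sigma_k\ge C\sqrt m$, then $\kappa S=O(kd/\sigma_k^4)$. This is the improvement on (2) stated above. In rank one the polynomial is especially simple.

**Corollary 2.6 (Rank one).** *Let $A$ have rank one and let $x=T/\sigma_1^2$, so that $\kappa=x+\nu x^2$ for $k=1$. Under Assumption 2.2,*

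$$
\mathbb E\sin^2\angle(v_1,\hat v_1)=(d-1)x+(m-d)\sum_{n=1}^{d-1}(-1)^{n-1}\frac{(d-1)!}{(d-1-n)!}\,x^{n+1}+\mathcal R,
$$

*where $|\mathcal R|\le Ce^{-c/\kappa}$ for complex noise and $|\mathcal R|\le Cd\kappa^2$ for real noise.*

Replacing the falling factorials by $d^n$ and summing the geometric series gives $dx(1+mx)/(1+dx)$, which is the limit found in [BN].

**Remark 2.7 (Tightness).**

(a) For complex square matrices with distinct singular values and $r=s$, the ratio of the two sides of (5) tends to $1$ as $T\to0$, for every $n\le\min(r,d-r)$.

(b) For real square matrices, the factor $2/\beta=2$ in (4) cannot be replaced by $1$. The order $\kappa S$ in Theorem 2.3 is attained.

(c) The term $mT^2/u_{ij}^2$ in (4) cannot be dropped, whatever absolute constant multiplies $Tq_{ij}$.

## 3 Preliminaries

In all proofs we assume that $A$ has distinct positive singular values. Theorems 2.3 and 2.4 then follow in general by perturbing the singular values, since the law of $\hat A$ is continuous in $A$ in total variation. For Theorem 2.3 this costs only a decrease of $c_0$.

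### 3.1 The Dyson–Bessel process

Let $\Phi(t)=A+B(t)$, where $B$ is a standard matrix Brownian motion, and take $\hat A=\Phi(T)$. The generator $\mathcal A$ of $\Phi$ is a multiple of the Laplacian.

We use the following standard facts [Br, KO, GM]. The squared singular values $\lambda_i(t)$ never collide. They form a diffusion with generator $\mathcal L+(2/\beta-1)\mathcal E$, where $\partial_i=\partial/\partial\lambda_i$ and

$$
\mathcal E=\sum_i\lambda_i\partial_i^2,\qquad \mathcal D=\mathcal E+(\nu+1)\sum_i\partial_i,\qquad \mathcal L=\mathcal D+\sum_{i\ne l}\frac{2\lambda_i}{u_{il}}\,\partial_i.
$$

Let $\Delta=\prod_{i<j}u_{ij}$. The polynomial $\mathcal D\Delta$ is antisymmetric and has lower degree than $\Delta$, so it vanishes. Hence

$$
\mathcal Lh=\Delta^{-1}\mathcal D(\Delta h).\tag{6}
$$

### 3.2 The singular vector SDE and the exclusion process

The right-singular vectors can be chosen to satisfy [Br, GM]

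$$
dv_i=\sum_{j\ne i}\sqrt{q_{ij}}\,v_j\,dW_{ji}-\frac12\sum_{j\ne i}q_{ij}v_i\,dt.
$$

Here the $W_{ij}$, $i<j$, are independent standard real or complex Brownian motions, independent of the path $\lambda$, and $W_{ji}=-\overline{W_{ij}}$.

We identify a set $I\subset[d]$ with its indicator $\eta\in\{0,1\}^d$. Let $\mathsf s_{ij}$ exchange $\eta_i$ and $\eta_j$, and put $\Omega_{ij}=\mathsf s_{ij}-1$. Let $\mathbf v_I=\bigwedge_{i\in I}v_i$ and $\mathbf P_I=\mathbf v_I\mathbf v_I^*$.

The noise $W_{ij}$ rotates $(v_i,v_j)$ by a unitary matrix of determinant one. It fixes $\mathbf v_I$ if $I$ contains both or neither of $i,j$. Otherwise it moves $(\mathbf v_I,\pm\mathbf v_{\mathsf s_{ij}I})$ exactly as it moves the two vectors themselves. Itô's formula therefore gives

$$
d\mathbf P_I=\sum_{i<j}q_{ij}(\mathbf P_{\mathsf s_{ij}I}-\mathbf P_I)\,dt+(\text{terms in }dW).
$$

We use this in two ways. First, $\mathcal A$ acts on the function $\sum_{|I|=n}f(\lambda,I)\mathbf P_I$ by replacing $f$ with $\mathbb Lf+(2/\beta-1)\mathcal Ef$, where

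$$
\mathbb L=\mathcal L+\sum_{i<j}q_{ij}\Omega_{ij}.\tag{7}
$$

For $n=1$, $f$ is a vector and $\mathbb L=\mathcal L+\mathsf Q$.

Second, fix $r$ and define

$$
\langle h\rangle_t=\sum_{|I|=r}h(I)\;\mathbb E\big[\,|\mathbf v_I(t)^*\mathbf v_{[r]}(0)|^2\ \big|\ \lambda\,\big],
$$

where we condition on the whole path $\lambda$. Given that path, the $q_{ij}$ are bounded on compact time intervals. So, as in [Be],

$$
\frac d{dt}\langle h\rangle_t=\sum_{i<j}q_{ij}(t)\langle\Omega_{ij}h\rangle_t,\qquad\langle h\rangle_0=h([r]).\tag{8}
$$

In particular, $\langle h\rangle_t$ depends only on the path up to time $t$.

### 3.3 Other preliminaries

**Lemma 3.1.** *Let $v_1,\dots,v_d$ be any orthonormal basis. Let $\mathcal U$ be an $r$-dimensional subspace, and let $\mathbf u$ be the wedge product of an orthonormal basis of $\mathcal U$. Put $\delta(I,J)=\min(|I\setminus J|,|J\setminus I|)$. Then*

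$$
e_n(\mathcal U,\mathcal V_J)=\sum_{|I|=r}|\mathbf v_I^*\mathbf u|^2\binom{\delta(I,J)}n.
$$

*Proof.* Let $U$ be the matrix of the basis of $\mathcal U$, and let $P^\perp$ project onto $\mathcal V_J^\perp$. The determinant of $U^*(\mathrm{Id}+zP^\perp)U$ equals $(1+z)^{(r-|J|)_+}\prod_a(1+z\sin^2\theta_a)$. By Cauchy–Binet it also equals $\sum_I|\mathbf v_I^*\mathbf u|^2(1+z)^{|I\setminus J|}$. Finally, $|I\setminus J|-(r-|J|)_+=\delta(I,J)$. ∎

For $q=(x+y)/(x-y)^2$ we will need

$$
q_x=-\frac{x+3y}{(x-y)^3},\quad q_y=\frac{3x+y}{(x-y)^3},\quad q_{xy}=-\frac{6(x+y)}{(x-y)^4},\quad xq_{xx}+yq_{yy}=6q^2-\frac4{(x-y)^2}.\tag{9}
$$

It follows that $2q_{ij}^2\le\mathcal Eq_{ij}\le6q_{ij}^2$, and that $q_{ij}\le q_{k,k+1}$ for $i\le k<j$.

## 4 Overview of the proofs

### 4.1 Bounding the poles of the higher-order terms

The coefficient of $T^N$ is $\mathcal A^NF(A)/N!$, and by (7) it is built from rational functions of $\lambda$. Each application of the generator lowers their degree by one. For real noise it also raises the order of the pole at the gap by two. For complex noise the poles never exceed order two. A nonzero rational function with a fixed denominator cannot have arbitrarily negative degree, so the series stops (Appendix A).

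### 4.2 Solving the heat equation for the projector

The rate matrix $\mathsf Q$ satisfies a Riccati equation with a source term proportional to $m-d$ (Lemma B.1). Iterating the generator on that source produces the vectors $\nabla D_n$ (Lemma B.2). Thus (3) solves the heat equation exactly away from $\lambda_k=\lambda_{k+1}$. We run this solution along the diffusion until the gap shrinks. Real noise adds only the drift $\mathcal E\Pi$, which contributes a relative error $O(\kappa)$ (Lemma B.3).

### 4.3 Building a supermartingale from matchings

Without a gap we use signs in place of estimates. Products of differences $\eta_i-\eta_j$, $i<j$, over disjoint pairs have nonnegative mean under (8) (Lemma C.1). We sum such products over matchings, with weights $q_{ij}$. In the drift of this sum, the three-site terms cancel and the four-site terms are explicitly negative (Lemma C.2). This gives a nonnegative supermartingale (Lemma C.3).

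### 4.4 Passing to real and rectangular matrices

Adding imaginary noise to $\hat A$, or appending a noisy multiple of the identity, can only increase $\mathbb Ee_n$ (Lemma C.4). The first operation makes the problem complex. The second keeps the singular values away from zero, which controls the source term.

## 5 Conclusion

For complex noise the higher-order terms cancel beyond a finite order, and for the projector the survivors are the polynomial (3). For real noise the same polynomial is correct up to relative error $O(\kappa)$. When there is no gap, the matching bound (5) still controls all the principal angles.

We do not know the best constant in (5) for real square matrices, only that it lies in $(1,2]$. Also, the tail in Corollary 2.5 is on the scale of the mean only when $\mu\gtrsim1$. For smaller $\mu$ one would like the deviation $\sqrt x$ to shrink with $\mu$.

## Appendix A. Proof of Theorem 2.1

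### A.1 Nilpotence of the generator

**Lemma A.1.** *If $f(\lambda,\eta)$ is a polynomial of degree at most $p$ in $\lambda$, then $\mathbb L^Nf=0$ for $N>d(d-1)+p$.*

*Proof.* We may take $f$ homogeneous of degree $p$. By (6), $\Delta\,\mathbb L^Nf=\mathbb H^N(\Delta f)$, where $\mathbb H=\mathcal D+\sum q_{ij}\Omega_{ij}$. This function is rational, is homogeneous of degree $\binom d2+p-N$, and has poles only on the hyperplanes $\lambda_i=\lambda_j$. We show that these poles are at most simple.

Fix $i<j$ and work near a generic positive point of $\{\sigma_i=\sigma_j\}$. We have

$$
\mathcal D=\frac14\sum_l\Big(\partial_{\sigma_l}^2+\frac{2\nu+1}{\sigma_l}\partial_{\sigma_l}\Big),\qquad q_{ij}=\frac1{2(\sigma_i-\sigma_j)^2}+\frac1{2(\sigma_i+\sigma_j)^2}.
$$

Take as coordinates $y=\sigma_i-\sigma_j$, the sum $\sigma_i+\sigma_j$, and the other $\sigma_l$. Then

$$
\mathbb H=\tfrac12\big(\partial_y^2+y^{-2}\Omega_{ij}\big)+\mathbb H'.
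$$

The operator $\mathbb H'$ has analytic coefficients and involves $\partial_y$ only through $y\partial_y$, so it does not lower the order in $y$. It also commutes with the reflection $\mathsf R:(y,\eta)\mapsto(-y,\mathsf s_{ij}\eta)$.

Call a Laurent series $\psi=\sum_l\psi_ly^l$ *admissible* if $\psi=O(1/y)$ and $\psi-\mathsf R\psi=O(y)$. Equivalently, $\psi_l=0$ for $l<-1$, and

$$
\mathsf s_{ij}\psi_{-1}=-\psi_{-1},\qquad\mathsf s_{ij}\psi_0=\psi_0.
$$

By the first description, $\mathbb H'$ preserves admissibility.

The operator $\partial_y^2+y^{-2}\Omega_{ij}$ sends $\psi_ly^l$ to $(l(l-1)+\Omega_{ij})\psi_l\,y^{l-2}$. It kills the terms $l=-1$ and $l=0$ of an admissible series. The new coefficient of $y^{-1}$ is $(\mathsf s_{ij}-1)\psi_1$, which is antisymmetric. The new constant term is $(\mathsf s_{ij}+1)\psi_2$, which is symmetric. Hence $\mathbb H$ preserves admissibility.

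Since $\Delta f=O(y)$ is admissible, $\mathbb H^N(\Delta f)$ has at most simple poles. Thus $\Delta\,\mathbb H^N(\Delta f)$ is a homogeneous polynomial of degree $d(d-1)+p-N$. It vanishes when this number is negative. ∎

### A.2 Completing the proof of Theorem 2.1

Write $\Xi(X)=\sum_ig_iv_iv_i^*$, where $g_i=\gamma_i^2$ or $g_i=\lambda_i1_{i\le k}$. The $n\times n$ minors of $\Xi(X)$ are the entries of $\sum_{|I|=n}(\prod_{i\in I}g_i)\mathbf P_I$. Minors of $\Xi(X)-\Xi(A)$ are linear combinations of these, including the case $n=0$. The squared error is $\sum_ig_i^2$ plus an affine function of $\Xi(X)$.

All the coefficients here have degree at most $d$ in $\lambda$. By (7) and Lemma A.1, $\mathcal A^{d^2+1}F=0$ near $A$. So the function

$$
\mathcal F(t,X)=\sum_{N\le d^2}\frac{t^N}{N!}\mathcal A^NF(X)
$$

solves $\partial_t\mathcal F=\mathcal A\mathcal F$ on a small closed ball around $A$.

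The process $\mathcal F(T-t,\Phi(t))$, stopped on leaving the ball, is a bounded martingale. The probability of leaving by time $T$ is $O(e^{-c/T})$, and $F$ has polynomial growth. Optional stopping and Cauchy–Schwarz give the first claim, with $p(T)=\mathcal F(T,A)$.

Now let the noise be real, and let $F(X)=\|P_k(X)-P_k\|_F^2=2\operatorname{tr}\big(P_k(X)(\mathrm{Id}-P_k)\big)$. This function is bounded, and smooth near $A$. By Taylor's theorem, $\mathbb EF(\hat A)$ has an asymptotic expansion with coefficients

$$
\frac{\mathcal A^NF(A)}{N!}=\frac2{N!}\sum_{j>k}\big((\mathbb L+\mathcal E)^Nw\big)_j.\tag{10}
$$

Put $y=\sigma_k-\sigma_{k+1}$. The singular part of $\mathbb L+\mathcal E$ at $y=0$ is $\partial_y^2+y^{-1}\partial_y+\frac12y^{-2}\Omega_{k,k+1}$. It kills constant vectors that are symmetric in the coordinates $k,k+1$. On antisymmetric vectors it sends $y^{-2l}$ to $(4l^2-1)y^{-2l-2}$. The remaining part of the operator does not lower the order in $y$.

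Since $4l^2-1\ne0$ for integers $l$, the rational function (10) has a pole of order exactly $2N$ for each $N\ge1$. It is therefore nonzero almost everywhere. ∎

## Appendix B. Proof of Theorem 2.3

### B.1 A Riccati equation for the rates

For distinct $i,j,l$ put $b_{ij}^l=q_{ij}q_{il}+q_{ij}q_{jl}-q_{il}q_{jl}$. Let $\mathsf K$ have off-diagonal entries $u_{ij}^{-2}$ and zero row sums.

**Lemma B.1.** *We have*

$$
\mathcal Lq_{ij}=2q_{ij}^2+\frac{2\nu}{u_{ij}^2}+\sum_{l\ne i,j}b_{ij}^l.
$$

*Equivalently, $\mathcal L\mathsf Q+\mathsf Q^2=2\nu\mathsf K$.*

*Proof.* By (9), $\mathcal Dq_{ij}=6q_{ij}^2+(2\nu-2)u_{ij}^{-2}$. The interaction of $i$ with $j$ contributes

$$
2u_{ij}^{-1}(\lambda_i\partial_i-\lambda_j\partial_j)q_{ij}=-4q_{ij}^2+2u_{ij}^{-2}.
$$

With $(x,y,z)=(\lambda_i,\lambda_j,\lambda_l)$, the interaction with a third index $l$ contributes

$$
\tilde b_{ij}^l=\frac{2x\,q_x}{x-z}+\frac{2y\,q_y}{y-z}=\frac{2(2xy+xz+yz)}{(x-y)^2(x-z)(y-z)}.
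$$

The identity

$$
(2xy+xz+yz)(x-z)-(2xz+xy+yz)(x-y)=(y-z)(x+y)(x+z)
$$

shows that $\tilde b_{ij}^l+\tilde b_{il}^j=2q_{ij}q_{il}$. Solving the three equations of this form gives $\tilde b_{ij}^l=b_{ij}^l$.

The scalar formula is the $(i,j)$ entry of the matrix identity. The diagonal entries then agree because all row sums vanish. ∎

### B.2 The polynomial solves the heat equation

**Lemma B.2.** *For $n\ge1$ we have $\mathbb L\nabla D_n=-n(n+2)\nabla D_{n+1}$. Consequently $\partial_T\Pi=\mathbb L\Pi$.*

*Proof.* Differentiate the coefficients of $\mathcal L$, and use $q_{lj}-2\lambda_j/u_{lj}^2=1/u_{lj}$. For any scalar function $h$ this gives

$$
(\mathbb L\nabla h)_l=\partial_l\mathcal Lh-\Big(\partial_l^2h+\sum_{j\ne l}\frac{\partial_lh-\partial_jh}{u_{lj}}\Big).\tag{11}
$$

We have $n!\,D_n=\Delta^{-1}\sum_{i\le k}\partial_i^n\Delta$ and $\mathcal D\partial_i^n=\partial_i^n\mathcal D-n\partial_i^{n+1}$. By (6) and $\mathcal D\Delta=0$,

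$$
\mathcal LD_n=-n(n+1)D_{n+1}.
$$

It remains to show that the bracket in (11), for $h=D_n$, equals $n\,\partial_lD_{n+1}$. Put $x_j=(\omega-\lambda_j)^{-1}$. Let $E_n$, $E_n^l$ and $E_n^{lj}$ be the elementary symmetric polynomials in the $x$'s, with the superscripted variables omitted. Take a contour enclosing exactly $\lambda_1,\dots,\lambda_k$. Then

$$
D_n=\frac1{2\pi\mathrm i}\oint E_{n+1}\,d\omega,\qquad\partial_lD_n=\frac1{2\pi\mathrm i}\oint\phi_l\,d\omega,\qquad\phi_l=x_l^2E_n^l.
$$

Since $u_{lj}=(x_l-x_j)/(x_lx_j)$,

$$
\frac{\phi_l-\phi_j}{u_{lj}}=x_l^2x_jE_n^{lj}+x_lx_j^2E_n^{lj}+x_l^2x_j^2E_{n-1}^{lj}.
$$

Sum over $j\ne l$ and add $\partial_l\phi_l=2x_l^3E_n^l$. The result is

$$
n\,x_l^2E_{n+1}^l-\frac d{d\omega}\big(x_lE_{n+1}^l+x_l^2E_n^l\big).
$$

The derivative integrates to zero, which proves the recursion.

Finally, $\mathbb Lw=\mathsf Qw$, and Lemma B.1 gives $\mathbb L\mathsf Qw=2\nu\mathsf Kw=2\nu\nabla D_1$. Since $D_d=0$, comparing powers of $T$ in (3) gives $\partial_T\Pi=\mathbb L\Pi$. ∎

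### B.3 Bounds on the polynomial

Call a pair $ij$ *crossing* if $i\le k<j$, and write $u=u_{k,k+1}$. For vectors, $\|\cdot\|_1$ is the $\ell^1$ norm.

**Lemma B.3.** *The function $\Pi$ has poles only at $u_{ij}=0$ for crossing pairs. Suppose that $0\le\tau\le u/(4d)$, and put $S_\tau=\sum_{i\le k<j}(\tau q_{ij}+\nu\tau^2u_{ij}^{-2})$. Then*

$$
\|\Pi(\tau,\lambda)-w\|_1\le CS_\tau,\qquad\|\mathcal E\Pi(\tau,\lambda)\|_1\le Cq_{k,k+1}S_\tau.
$$

*Proof.* We have $D_n=\sum_{|J|=n+1}w[J]$, where $w[J]$ is the divided difference of the values $w_j$ at the nodes $\lambda_j$, $j\in J$. It vanishes unless $J$ contains a crossing pair $ij$. If it does, then

$$
w[J]=\frac{w[J\setminus j]-w[J\setminus i]}{u_{ij}}.
$$

By induction, $w[J]$ is a signed sum of at most $2^{n-1}$ products. Each product has $n$ factors $1/u_{ij}$, with $ij$ a crossing pair in $J$. This proves the statement about poles.

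The coordinates of the gradient of one such product contain, in total, $2n$ signed products of $n+1$ factors. Each of these is at most $u^{1-n}\sum u_{ij}^{-2}$, where the sum is over crossing pairs in $J$. A given pair lies in at most $d^{n-1}/(n-1)!$ sets $J$. Hence

$$
(n-1)!\,\|\nabla D_n\|_1\le2n\Big(\frac{2d}u\Big)^{n-1}\sum_{i\le k<j}u_{ij}^{-2}.\tag{12}
$$

Now let $h=\prod_eu_e^{-1}$ be a product of $N$ crossing factors, with repetitions allowed. Then

$$
\partial_i^2h=h\Big[\Big(\sum_{e\ni i}u_e^{-1}\Big)^2+\sum_{e\ni i}u_e^{-2}\Big]\le(N+1)\,h\sum_{e\ni i}u_e^{-2}.
$$

So $0\le\mathcal Eh\le N(N+1)q_{k,k+1}h$. Therefore (12) also holds for $\mathcal E\nabla D_n$, with an extra factor $(n+1)(n+2)q_{k,k+1}$.

Sum over $n$, using $2d\tau/u\le1/2$. For the term $\tau\mathsf Qw$, use $0\le\mathcal Eq_{ij}\le6q_{ij}^2$. ∎

### B.4 Completing the proof of Theorem 2.3

By invariance of the noise we may take $A=\binom\Sigma0$ with $\Sigma=\operatorname{diag}(\sigma_i)$. Split $B$ into its first $d$ rows $B_1$ and its last $\nu$ rows $B_2$. Let $g=\sigma_k-\sigma_{k+1}$, and let $u$ and $u_{ij}$ denote values at time zero. Let $\zeta$ be the smaller of $T$ and the first time at which

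$$
\|B_1(t)\|\ge g/8\qquad\text{or}\qquad\|B_2(t)^*B_2(t)-\nu t\,\mathrm{Id}\|\ge u/8.
$$

*The probability of stopping early.* Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Each operator norm is at most twice the maximum of the corresponding bilinear or quadratic form on the net [Ve, Section 4.4]. These forms are Gaussian and centered chi-square martingales. Doob's inequality for their exponentials gives

$$
\mathbb P(\zeta<T)\le C\,9^{4d}\exp\Big(-c\min\Big\{\frac{g^2}T,\frac uT,\frac{u^2}{\nu T^2}\Big\}\Big).
$$

Since $q_{k,k+1}\ge\max\{1/(2g^2),1/u\}$, the minimum is at least $1/(2\kappa)$. For small $c_0$, Assumption 2.2 gives $\mathbb P(\zeta<T)\le Ce^{-c/\kappa}$.

*The spectrum before stopping.* Let $t\le\zeta$, and let $\tilde\sigma_i$ be the singular values of $\Sigma+B_1(t)$. Weyl's inequality gives $|\tilde\sigma_i-\sigma_i|\le g/8$ and $|\lambda_i(t)-\tilde\sigma_i^2-\nu t|\le u/8$. For a crossing pair we have $\tilde\sigma_i\pm\tilde\sigma_j\ge\frac34(\sigma_i\pm\sigma_j)$. Hence

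$$
u_{ij}(t)\ge\tfrac9{16}u_{ij}-\tfrac14u\ge\tfrac14u_{ij},\qquad\lambda_j(t)\le\lambda_i(t)\le2\lambda_i+\nu T.
$$

It follows that $Tq_{ij}(t)+\nu T^2u_{ij}(t)^{-2}\le80\kappa_{ij}$. Also $u_{k,k+1}(t)\ge T/(4\kappa)\ge4dT$ if $c_0\le1/16$. So Lemma B.3 applies up to time $\zeta$, with $\tau=T-t$.

*The martingale.* Set

$$
\Psi_t=V(t)\operatorname{diag}\big(\Pi(T-t,\lambda(t))\big)V(t)^*.
$$

By (7) and Lemma B.2, its drift is $(2/\beta-1)V\operatorname{diag}(\mathcal E\Pi)V^*$. Up to time $\zeta$, the process is bounded and $\|\mathcal E\Pi\|_1\le C\kappa S/T$. Therefore

$$
\|\mathbb E\Psi_\zeta-\Psi_0\|_1\le C(2/\beta-1)\kappa S.
$$

If $\zeta=T$, then $\Psi_\zeta=\hat P_k$. Otherwise $\|\Psi_\zeta-\hat P_k\|_1\le2k+CS\le Cd$, because $S\le d^2\kappa\le d$. Since $d\le1/\kappa$, this event contributes at most $Ce^{-c/\kappa}$ after a change of constants. For real noise, that term is absorbed using $e^{-c/\kappa}\le C\kappa^2\le C\kappa S$. ∎

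## Appendix C. Proof of Theorem 2.4

### C.1 Positivity for the exclusion process

Set $\eta_0=1$ and $\eta_{d+1}=0$. A *diagram* is a product of factors $\eta_i-\eta_j$, with $0\le i<j\le d+1$, in which each site of $[d]$ occurs at most once. Thus $\eta_l$ and $1-\eta_l$ are allowed factors. There are finitely many diagrams, viewed as functions of $\eta$.

**Lemma C.1.** *For real or complex noise and any $m\ge d$, every diagram $h$ satisfies $\langle h\rangle_t\ge0$.*

*Proof.* For $1\le a<b\le d$ put

$$
\omega_{ab}=q_{ab}-q_{a-1,b}-q_{a,b+1}+q_{a-1,b+1},
$$

where terms with an index $0$ or $d+1$ are zero. By (9), on $x>y\ge0$ we have $q_x<0$, $q_y>0$ and $q_{xy}<0$. Hence $\omega_{ab}\ge0$. Telescoping gives

$$
\sum_{i<j}q_{ij}\Omega_{ij}=\sum_{a<b}\omega_{ab}\sum_{a\le i<j\le b}\Omega_{ij}.
$$

Fix a diagram $h$ and an interval $[a,b]$. Call a factor of $h$ *inner* if both its sites lie in the interval. The transpositions within the interval are of three kinds.

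- The transposition of the two sites of an inner factor sends $h$ to $-h$.
- Let $ij$ be inner, and let $l$ be another site of the interval. Then $(\mathsf s_{il}+\mathsf s_{jl})h=h$. Indeed, $h$ is affine in $\eta_l$, and every affine $\varphi$ satisfies
$$(\eta_l-\eta_j)\varphi(\eta_i)+(\eta_i-\eta_l)\varphi(\eta_j)=(\eta_i-\eta_j)\varphi(\eta_l).$$
All transpositions that join a site of an inner factor to a site outside that factor can be paired off in this way.
- Any other transposition exchanges two sites, each of which is unused or has its partner outside the interval. The order within each factor is preserved, so the result is again a diagram.

Thus $\sum q_{ij}\Omega_{ij}h$ is a real multiple of $h$ plus a nonnegative combination of diagrams. By (8), the numbers $\langle h\rangle_t$ solve a finite linear system with continuous coefficients that are nonnegative off the diagonal. They start nonnegative, because the indicator of $[r]$ is nonincreasing. So they stay nonnegative. ∎

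### C.2 A four-site identity

**Lemma C.2.** *The rational function*

$$
\begin{aligned}\xi={}&q_{12}(q_{13}-q_{23})(q_{24}-q_{14})+q_{34}(q_{13}-q_{14})(q_{24}-q_{23})\\&+2q_{13}q_{24}(q_{14}+q_{23})-q_{14}q_{23}(q_{13}+q_{24})\end{aligned}
$$

*satisfies*

$$
\xi=-\frac{12\,(\lambda_1\lambda_2\lambda_3+\lambda_1\lambda_2\lambda_4+\lambda_1\lambda_3\lambda_4+\lambda_2\lambda_3\lambda_4)}{u_{13}^2\,u_{24}^2\,u_{14}\,u_{23}}.
$$

*Proof.* The function $\xi$ is homogeneous of degree $-3$ and is invariant under $(12)(34)$, $(13)(24)$ and $(14)(23)$. Its poles have order at most two.

There is no pole at $u_{12}=0$, since both differences multiplying $q_{12}$ vanish there. The same holds at $u_{34}=0$. The coefficient of $q_{14}$ is

$$
q_{12}(q_{23}-q_{13})+q_{34}(q_{23}-q_{24})+2q_{13}q_{24}-q_{23}(q_{13}+q_{24}).
$$

This vanishes at $\lambda_1=\lambda_4$, where $q_{12}=q_{24}$ and $q_{34}=q_{13}$. So the pole at $u_{14}=0$ is at most simple, and by symmetry so is the pole at $u_{23}=0$.

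Hence $P=\xi\,u_{13}^2u_{24}^2u_{14}u_{23}$ is a homogeneous cubic polynomial with the same symmetries. As $\lambda_1\to\infty$ we have $q_{1j}=\lambda_1^{-1}+O(\lambda_1^{-2})$. The coefficient of $\lambda_1^{-1}$ in $\xi$ is then $(-1+0+2-1)q_{23}q_{24}=0$. So $P$ has degree at most one in $\lambda_1$.

The symmetries act transitively on the variables, so $P$ is a multiple of the third elementary symmetric polynomial. At $\lambda=(3,2,1,0)$ we find $\xi=-\frac53-\frac53+\frac{10}3-\frac32=-\frac32$. Thus $P=-72$ there, and the multiple is $-12$. ∎

### C.3 The supermartingale

Write $q_M=\prod_{ij\in M}q_{ij}$.

**Lemma C.3.** *Let the noise be complex. If $\nu=0$, put $\alpha=0$ and $\zeta=\infty$. Otherwise fix $\lambda_*>0$, and put $\alpha=\nu/\lambda_*$ and $\zeta=\inf\{t:\lambda_d(t)\le\lambda_*\}$. Then*

$$
\mathbb E\big[e_n(\mathcal V_{[r]},\hat{\mathcal V}_{[s]});\ \zeta>T\big]\le(Te^{\alpha T})^n\sum_Mq_M,
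$$

*where $M$ runs over the matchings in (5).*

*Proof.* Call $[s]$ and its complement the two *sides*. Put $\chi_l=\eta_l1_{l>s}$ if $r\le s$, and $\chi_l=(1-\eta_l)1_{l\le s}$ if $r>s$. Let $f=\prod_l(1+z\chi_l)$, where $z$ is a formal variable. By Lemma 3.1, the coefficient of $z^n$ in $\langle f\rangle_T$ is $\mathbb E[e_n(\mathcal V_{[r]},\hat{\mathcal V}_{[s]})\mid\lambda]$.

For a matching $M$ of any size between the two sides, with edges written $i\le s<j$, define

$$
F_M=\Big(\prod_{ij\in M}\Omega_{ij}\Big)f=z^{|M|}\prod_{ij\in M}(\eta_i-\eta_j)\prod_{l\text{ not covered by }M}(1+z\chi_l).
$$

Every coefficient of $F_M$ is a sum of diagrams. Let $\tau(t)=\int_0^{T-t}e^{\alpha x}dx$, so that $1+\tau'=-\alpha\tau$ and $\tau(T)=0$. Set

$$
Z(t,\lambda,\eta)=\sum_M\tau^{|M|}q_MF_M.
$$

By Itô's formula and (8), the drift of $\langle Z\rangle_t$ is $\langle(\partial_t+\mathbb L)Z\rangle_t$. The edges of $M$ are disjoint and $\mathcal L$ has no mixed derivatives. So Lemma B.1 gives

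$$
\mathcal Lq_M=\sum_{ij\in M}q_{M\setminus ij}\Big(2q_{ij}^2+\frac{2\nu\,q_{ij}}{\lambda_i+\lambda_j}+\sum_{l\ne i,j}b_{ij}^l\Big).
$$

We sort the terms of $(\partial_t+\mathbb L)Z$ into three groups.

**Two-site terms.** If $i,l$ are uncovered and on the same side, then $\Omega_{il}F_M=0$. If they are uncovered and on opposite sides, then $\Omega_{il}F_M=F_{M\cup il}$. If $ij\in M$, then $\Omega_{ij}F_M=-2F_M$, which cancels the term $2q_{ij}^2$. Together with the time derivative and the terms containing $\nu$, this leaves

$$
\sum_M\tau^{|M|}q_MF_M\sum_{ij\in M}\Big(\frac{2\nu}{\lambda_i+\lambda_j}-\alpha\Big).
$$

Each bracket is nonpositive before time $\zeta$.

**Three-site terms.** These involve an edge $ij\in M$ and an uncovered site $l$, through $b_{ij}^l$, $\Omega_{il}$ or $\Omega_{jl}$. Group them by the triple $\{i,j,l\}$ and by the rest $M'$ of the matching. One group equals $\tau^{|M'|+1}q_{M'}\mathsf TF_{M'}$, where

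$$
\mathsf T=\sum_eb_e\Omega_e+\sum_{e\ne e'}q_{e'}q_e\,\Omega_{e'}\Omega_e.
$$

Here $e,e'$ run over the three pairs in the triple, and $b_e$ has the third site as its superscript. We may include the pair $e$ that lies within one side, since for that pair $\Omega_eF_{M'}=0$.

Because $\Omega_e^2=-2\Omega_e$, the operator $\mathsf T$ acts on the permutation representation $\mathbb R^3$ as $\mathcal L\mathsf Q+\mathsf Q^2$ does for $d=3$ and $\nu=0$. This is zero by Lemma B.1. Functions of three bits split into two trivial representations and two permutation representations. Hence $\mathsf T=0$.

**Four-site terms.** These involve two edges of $M$. They are the terms $b_{ij}^l$ with $l$ in the other edge, and the swaps joining the two edges. Relabel the four sites in increasing order as $1,2,3,4$, so that $1,2$ lie on the first side. Group together the two matchings that contain $\{13,24\}$ or $\{14,23\}$ and agree elsewhere. Put

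$$
h=(\eta_1-\eta_3)(\eta_2-\eta_4),\qquad h'=(\eta_1-\eta_4)(\eta_2-\eta_3).
$$

The swaps act by

$$
\begin{aligned}\Omega_{12}h=\Omega_{34}h&=h'-h,&\qquad\Omega_{14}h=\Omega_{23}h&=-h',\\ \Omega_{12}h'=\Omega_{34}h'&=h-h',&\Omega_{13}h'=\Omega_{24}h'&=-h.\end{aligned}
$$

Remove the factor common to the group, whose coefficients in $z$ are nonnegative combinations of diagrams on the other sites. The coefficient of $h$ is then

$$
q_{24}(b_{13}^2+b_{13}^4)+q_{13}(b_{24}^1+b_{24}^3)-q_{13}q_{24}(q_{12}+q_{34})+q_{14}q_{23}(q_{12}+q_{34}-q_{13}-q_{24}).
$$

Expanding the $b$'s shows that this equals $\xi$. The coefficient of $h'$ is $\xi$ with the indices $3$ and $4$ exchanged. Both are nonpositive by Lemma C.2.

**Conclusion.** Let $Z_t^{(n)}$ be the coefficient of $z^n$ in $\langle Z\rangle_t$. By Lemma C.1 and the three computations above, it is nonnegative and has nonpositive drift before $\zeta$. So $Z^{(n)}_{t\wedge\zeta}$ is a nonnegative local supermartingale, and hence a supermartingale. This gives

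$$
\mathbb E[Z_T^{(n)};\ \zeta>T]\le Z_0^{(n)}.
$$

At time $T$ we have $Z=f$. At time zero all the $\chi_l$ vanish, and $\eta_i-\eta_j$ is the indicator of $i\le r<j$. Thus $Z_0^{(n)}=\tau(0)^n\sum_Mq_M$, with $M$ as in (5). Finally, $\tau(0)\le Te^{\alpha T}$. ∎

### C.4 Comparison with a noisier matrix

The next lemma uses the standard symmetrization argument for equivariant estimators. Let $G'$ be a standard real Gaussian $m\times d$ matrix if $\beta=1$, and let $G'=0$ if $\beta=2$. Let $H$ be a random complex $d\times d$ matrix with a density, whose law is invariant under unitary conjugation. Take $G'$, $H$ and $\Phi$ independent. For $a\ge0$, let $\mathcal W$ be the top-$s$ right-singular subspace of

$$
\begin{pmatrix}\hat A+\mathrm i\sqrt T\,G'\\ \sqrt a\,\mathrm{Id}+H\end{pmatrix},\tag{13}
$$

or of the upper block alone.

**Lemma C.4.** *We have $\mathbb E\,e_n(\mathcal V_{[r]},\hat{\mathcal V}_{[s]})\le\mathbb E\,e_n(\mathcal V_{[r]},\mathcal W)$.*

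*Proof.* Let $\mathbf w$ be the wedge product of an orthonormal basis of $\mathcal W$. Condition on $\Phi$, and write (13) in the singular bases of $\hat A$. By the invariance of $G'$ and $H$, the conditional law of $\hat V^*\mathcal W$ depends only on $\lambda(T)$. It is also invariant under diagonal sign matrices. The sign invariance removes all off-diagonal terms, so

$$
\mathbb E[\mathbf w\mathbf w^*\mid\Phi]=\sum_{|J|=s}\pi_J\,\mathbf P_J(T),
$$

where $\pi$ is a probability vector depending only on $\lambda(T)$.

By Lemma 3.1, $e_n(\mathcal V_{[r]},\mathcal W)$ is linear in $\mathbf w\mathbf w^*$. Therefore

$$
\mathbb E\,e_n(\mathcal V_{[r]},\mathcal W)=\mathbb E\sum_J\pi_J\,e_n(\mathcal V_{[r]},\hat{\mathcal V}_J)=\mathbb E\sum_J\pi_J\Big\langle\binom{\delta(\cdot,J)}n\Big\rangle_T.
$$

It remains to show that the last bracket is smallest at $J=[s]$. On sets of size $r$, the function $\binom{\delta(\cdot,J)}n$ is an $n$th elementary symmetric polynomial. Its variables are $(\eta_l)_{l\notin J}$ if $r\le s$, and $(1-\eta_l)_{l\in J}$ if $r>s$.

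Replace some $j\in J$ by a smaller index $i\notin J$. In either case the old function minus the new one is $\eta_i-\eta_j$ times a sum of diagrams on the other sites. By Lemma C.1, the bracket does not increase. Finitely many such steps lead from $J$ to $[s]$. ∎

### C.5 Completing the proof of Theorem 2.4

Put $\tilde T=2T/\beta$. The upper block of (13) is $A$ plus complex Gaussian noise of variance $\tilde T$. If $m=d$, apply Lemma C.4 to this block alone, and then Lemma C.3 with $\nu=0$. This gives (5).

Now let $m>d$. Run a complex matrix Brownian motion for time $\tilde T$, starting from $\binom A{\sqrt a\,\mathrm{Id}}$. The starting matrix has the same right-singular vectors as $A$, has squared singular values $\lambda_i+a$, and has $m$ more rows than columns. Let $B'$ be the noise in its lower block, and let

$$
\mathcal G=\Big\{\sup_{t\le\tilde T}\|B'(t)\|<R\Big\}.
$$

The process $\|B'(t)\|^2$ is a submartingale with $\mathbb E\|B'(\tilde T)\|^2\le Cd\tilde T$ [Ve]. By Doob's inequality we can take $R^2=C'd\tilde T/\varepsilon$ so that $\mathbb P(\mathcal G)\ge e^{-\varepsilon/4}$. Choose

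$$
\lambda_*=4m\tilde T/\varepsilon,\qquad\sqrt a=\sqrt{\lambda_*}+R.
$$

Then $a\le CmT/\varepsilon$, and $\alpha\tilde T=\varepsilon/4$ in Lemma C.3. On $\mathcal G$, the smallest singular value of the lower block stays above $\sqrt{\lambda_*}$, so $\zeta>\tilde T$.

Apply Lemma C.4, with $H$ distributed as $B'(\tilde T)$ conditioned on $\mathcal G$. Then apply Lemma C.3. This gives

$$
\mathbb E\,e_n(\mathcal V_{[r]},\hat{\mathcal V}_{[s]})\le\frac{(\tilde Te^{\varepsilon/4})^n}{\mathbb P(\mathcal G)}\sum_M\prod_{ij\in M}\Big(q_{ij}+\frac{2a}{u_{ij}^2}\Big).
$$

Since $n\ge1$ and $e^{\varepsilon/2}\le1+\varepsilon$, the prefactor is at most $((1+\varepsilon)\tilde T)^n$. This proves (5). ∎

## Appendix D. Proofs of Corollaries 2.5 and 2.6 and Remark 2.7

**Proof of Corollary 2.5.** We may assume $\mu<\infty$. For $r,s<d$ put

$$
p_r=\frac{\gamma_r^2-\gamma_{r+1}^2}\ell,\qquad Y_{rs}=\min(r,s)-\operatorname{tr}(P_r\hat P_s),\qquad\mu_{rs}=\sum_{i\le\min(r,s)}\ \sum_{j>\max(r,s)}\rho_{ij}.
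$$

We have $V\Gamma^2V^*=\gamma_d^2\,\mathrm{Id}+\ell\sum_rp_rP_r$. Expanding the squares gives

$$
Y=\sum_{r,s}p_rp_sY_{rs},\qquad\mu=\sum_{r,s}p_rp_s\mu_{rs},\qquad\sum_{r,s}p_rp_s=1.
$$

The variable $Y_{rs}$ is the sum of the squared sines of the angles between $\mathcal V_{[r]}$ and $\hat{\mathcal V}_{[s]}$. The right side of (5) is at most $\mu_{rs}^n/n!$. Since $e^{ty}\le1+(e^t-1)y$ on $[0,1]$,

$$
\mathbb Ee^{tY_{rs}}\le\sum_{n\ge0}(e^t-1)^n\,\mathbb E\,e_n(\mathcal V_{[r]},\hat{\mathcal V}_{[s]})\le e^{\mu_{rs}(e^t-1)}.
$$

Hölder's inequality with weights $p_rp_s$ gives the bound on $\mathbb Ee^{tY}$. The Chernoff bound for the Poisson law then shows that, with probability at least $1-e^{-x}$,

$$
Y\le\mu+\sqrt{2\mu x}+x/3\le\big(\sqrt\mu+\sqrt{x/2}\big)^2.
$$

The last claim follows from $e_n\ge\sin^{2n}\theta_n$ and Markov's inequality. ∎

**Proof of Corollary 2.6.** For $k=1$ and $\lambda_2=\dots=\lambda_d=0$ we have $(\mathsf Qw)_1=-(d-1)/\lambda_1$ and $\partial_1D_n=-n\binom{d-1}n\lambda_1^{-n-1}$. Substitute these into $1-\Pi_1$ and apply Theorem 2.3, where $S=(d-1)\kappa$. ∎

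**Proof of Remark 2.7.** (a) Work in the singular bases of $A$. First-order perturbation theory shows that the sines of the principal angles, divided by $\sqrt T$, converge to the singular values of the matrix

$$
X_{ij}=\frac{\sigma_iG_{ij}+\sigma_j\overline{G_{ji}}}{u_{ij}},\qquad i\le r<j.
$$

Its entries are independent and centered, with variances $q_{ij}$. So the expected sum of the squared moduli of its $n\times n$ minors is $\sum_Mq_M$. Fatou's lemma gives the lower bound matching (5).

(b) By (10) and Lemma B.1, for real noise,

$$
\tfrac12\mathbb E\|\hat P_k-P_k\|_F^2=S+\frac{T^2}2\sum_{i\le k<j}\mathcal Eq_{ij}+O(T^3).
$$

The coefficients are continuous in $\lambda$, so this holds whenever $\sigma_k>\sigma_{k+1}$. By (9), the middle term is at least $T^2\sum_{i\le k<j}q_{ij}^2$. For $m=d$ this rules out the factor $1$. If the spectrum takes only two values, then $T^2\sum q_{ij}^2\sim\kappa S$ as $T\to0$.

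(c) Take $d=2$ in Corollary 2.6, and let $\nu x\to\infty$ while $\kappa=x+\nu x^2\to0$. Then $\mathbb E\sin^2\angle(v_1,\hat v_1)\sim\nu x^2$, whereas $Tq_{12}=x$. ∎
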